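# Sums Suffice: Simplicial-aware Neural Networks without Injective Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplicial-aware neural network (SaNN) aggregates features before training and then learns only simplex-wise maps. Gurugubelli and Chepuri state that it matches the simplicial Weisfeiler-Lehman (SWL) test when its aggregation functions are injective. Their example architecture aggregates by plain sums. We show that this architecture can be weaker than the ordinary Weisfeiler-Lehman test, and we determine how much noise makes injective aggregation unnecessary.

Take any complex of bounded order on $n$ nodes, and toggle the simplices of one order independently, with $\Delta\ge(1+\varepsilon)\ln n$ expected changes per node. With high probability, $O(\sqrt{\ln n/\ln\Delta})$ hops of plain sums separate all simplices of each order and distinguish the resulting complex from every non-isomorphic complex. Only $O(\log n)$ precomputed bits per simplex are needed. The noise threshold is sharp for separating simplices, and the number of hops is optimal up to a constant factor. For graphs, the result strengthens a smoothed-analysis theorem of Anastos, Kwan and Moore by replacing color refinement with a few matrix-vector products.

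## 1 Introduction

The Weisfeiler-Lehman (WL) test, also called color refinement, describes which graphs a message-passing network can distinguish. The SWL test plays this role for simplicial complexes (Bodnar et al., 2021). Both tests apply an injective function to a multiset at every step.

Gurugubelli & Chepuri (2024) reduce the cost of training by moving all aggregation into a parameter-free precomputation. Their main result, Theorem 4.2 of that paper, says that the resulting model is as powerful as the SWL test if its four neighborhood aggregators and all subsequent maps are injective. The theorem does not say how many hops are needed.

The injectivity hypothesis excludes their own example architecture. On constant inputs a sum is injective at the first hop, where it only counts neighbors, but it need not be injective afterwards. Section 4.1 gives two graphs that the WL test distinguishes and that this architecture confuses at every depth. Hence the hypothesis cannot be removed in the worst case. We prove that it can be removed for *every* complex after a slight random perturbation.

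**Contributions:**

- We show that plain sums match the SWL test on perturbed complexes, and in fact determine them up to isomorphism. The unperturbed complex, the attributes and the complex used for comparison are all arbitrary (Theorem 4.1).
- We show that $O(\sqrt{\ln n/\ln\Delta})$ hops suffice, where $\Delta$ is the expected number of changes per node. This is a constant when $\Delta=n^{\Omega(1)}$.
- We prove matching lower bounds on the noise and on the number of hops (Theorem 4.2).

**Related Works:** Chen et al. (2020) show that linear pre-aggregation on graphs can be weaker than the WL test. They also distinguish almost all graphs using a degree normalization whose exponent depends on $n$. Rubio-Madrigal & Burkholz (2026) study other fixed aggregations. Aamand et al. (2022) simulate the WL test with short messages, using nonlinear operations in each round. Vialle et al. (2026) show that boundary and coboundary messages suffice for the cellular test, again with injective updates.

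The closest results concern random graphs. Babai et al. (1980) show that color refinement identifies almost all graphs. Verbitsky & Zhukovskii (2023) show that the numbers of walks of lengths one, two and three separate the nodes of $G(n,1/2)$. Walk counts of all lengths below $n$ determine almost every graph (O'Rourke & Touri, 2016; Liu & Siemons, 2022). Gaudio et al. (2022) study perturbed graphs under conditions on the initial graph.

Anastos et al. (2025) allow any initial graph. They prove that color refinement identifies it with high probability once each pair is toggled with probability $p$, where $(1+\varepsilon)\ln n/n\le p\le1/2$. With a stronger algorithm they also handle $p$ of order $1/n$. We obtain the conclusion of their color refinement theorem, over the same range of $p$, from a strictly weaker linear invariant. We also find the optimal depth for that invariant and treat simplices of any fixed order.

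Our main tool is Weyl differencing, also known as decoupling. Kolaitis & Kopparty (2013) use it for subgraph counts modulo an integer, and Berkowitz (2018) uses it for characteristic functions of clique counts. What we add is an adaptive choice of the differenced variables, together with a step that amplifies small Fourier frequencies.

## 2 Background

**Simplicial Complex:** A complex $\mathcal K$ is a finite family of nonempty sets that is closed under taking nonempty subsets. Its members of size $k+1$ are its $k$-simplices, or simplices of order $k$. All complexes have order at most a fixed integer $K$. The $k$-simplices may carry attribute vectors, which form the rows of a matrix $\mathbf X_k$. Isomorphisms must preserve attributes. We write $\mathbf B_k$ for the unoriented $0/1$ incidence matrix of $(k-1)$-simplices versus $k$-simplices.

**The SWL Test:** Each simplex is first colored by its order and attribute. A round replaces its color by an injective encoding of the old color and of the multisets of colors of its boundary, coboundary, upper and lower neighbors. Upper and lower neighbors are recorded together with the color of the shared simplex. The test distinguishes two complexes if their color histograms differ in some round.

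**Smoothed Complexes:** Fix $1\le j\le K$ and $p\le1/2$. A random family $H$ of $(j+1)$-subsets of $[n]$ is *$p$-smoothed* if the subsets belong to it independently, each with its own probability in $[p,1-p]$. Put
$$\Delta=p\binom{n-1}{j}.$$

The main example starts from an arbitrary complex and toggles each $(j+1)$-set with probability $p$. The faces of each inserted simplex are added, and the simplices containing a deleted one are removed. Then $\Delta$ is the expected number of toggled sets at a node. Other examples are Linial-Meshulam complexes and clique lifts, truncated at order $K$, of perturbed graphs.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the admissible distributions.

## 3 The Model

We study the example architecture of Gurugubelli & Chepuri (2024, Section 4.1), and call it *sum-SaNN*.

**Precomputing Simplicial-aware Features:** Let $\mathbf X_k^{(0)}=[\mathbf 1,\mathbf X_k]$, so that one input channel is constant. For $t=1,\dots,T$, let
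$$\mathbf X_k^{(t)}=\Big[\mathbf B_{k+1}\mathbf B_{k+1}^{\mathrm T}\mathbf X_k^{(t-1)},\ \mathbf B_k^{\mathrm T}\mathbf B_k\mathbf X_k^{(t-1)},\ \mathbf B_k^{\mathrm T}\mathbf X_{k-1}^{(t-1)},\ \mathbf B_{k+1}\mathbf X_{k+1}^{(t-1)}\Big].\tag{1}$$
Blocks that refer to an order outside $0,\dots,K$ are omitted. This computation is linear, deterministic and permutation equivariant.

**Learning from Simplicial-aware Features:** A $k$-simplex $\sigma$ receives the embedding
$$\Theta_k\Big(g_k^{(0)}(\mathbf X_k^{(0)}[\sigma]),\dots,g_k^{(T)}(\mathbf X_k^{(T)}[\sigma])\Big).$$
As in the original theorem, the simplex-wise maps $g_k^{(t)}$ and $\Theta_k$ are injective. Identity maps and concatenation are one such choice. The *output* on a complex is the multiset of embeddings in each order.

**Computational Complexity:** Our proof needs only a few channels of (1). Let $H$ be the set of $j$-simplices, let $\mathbf 1_h$ be the indicator vector of a set $h$, and define
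$$\mathbf M=\sum_{h\in H}\mathbf 1_h\mathbf 1_h^{\mathrm T},\qquad \mathbf x^{(\ell)}=\frac{\mathbf M^\ell\mathbf 1}{j+1},\qquad x^{(\ell)}_\sigma=\sum_{v\in\sigma}x_v^{(\ell)}\qquad(\ell\ge1).\tag{2}$$
These are integers, since $\mathbf x^{(1)}$ is the degree vector of $H$. Up to fixed nonzero factors they occur in (1), by Lemma A.2. For a complex with $N$ simplices, the first $R$ of them take $O(RN)$ additions.

## 4 Theoretical Characterization of Sum-SaNN

**Theorem 4.1.** *Fix $K\ge j\ge1$ and $\varepsilon>0$. There is a constant $C=C(K)$ with the following property. Let $H$ be $p$-smoothed, and suppose that*
$$\Delta\ge(1+\varepsilon)\ln n,\qquad T\ge C\sqrt{\frac{\ln n}{\ln\Delta}}.$$
*Then w.h.p. the following statements hold simultaneously for every attributed complex $\mathcal K$ with node set $[n]$ whose set of $j$-simplices is $H$.*

*(i) Distinct simplices of the same order receive distinct sum-SaNN embeddings.*

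*(ii) For every attributed complex $\mathcal K'$, these three conditions are equivalent: sum-SaNN has the same output on $\mathcal K$ and $\mathcal K'$; the SWL test does not distinguish them; they are isomorphic.*

The proof is in Appendices A–C. We show that the node features in (2) have distinct sums over all sets of at most $K+1$ nodes. The feature of a simplex then reveals its nodes, so the output determines the complex.

A union bound over such sets requires collision probabilities smaller than $n^{-2K-2}$. To obtain them, we prove that $r$ of the features are jointly almost uniform modulo an integer $q=\Delta^{\Theta(r)}$. A collision then has probability about $\Delta^{-\Theta(r^2)}$, which explains the square root. The unperturbed complex affects only the lower-degree terms of these features as polynomials in the noise, and differencing removes those terms.

The next theorem shows that the two requirements on $\Delta$ and $T$ are needed, already for graphs viewed as unattributed complexes of order one.

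**Theorem 4.2.** *Let $G$ be obtained from a graph $G_0$ on $[n]$ by toggling each pair independently with probability $p$. Let $\Delta=p(n-1)$, and fix $\varepsilon\in(0,1)$.*

*(a) If $\Delta\le(1-\varepsilon)\ln n$, there is a $G_0$ such that w.h.p. two edges of $G$ have different SWL colors but equal sum-SaNN embeddings for every $T$.*

*(b) If $\Delta\le(\ln n)/50$, there is a $G_0$ such that w.h.p. some graph is distinguished from $G$ by the WL test but has the same sum-SaNN output for every $T$.*

*(c) Suppose that $G_0$ is empty, $\Delta\ge(1+\varepsilon)\ln n$ and $1\le T\le\frac1{10}\sqrt{\ln n/\ln\Delta}$. Then w.h.p. some graph is distinguished from $G$ by the SWL test but has the same $T$-hop output.*

The proof is in Appendix D. Thus $\Delta=\ln n$ is the sharp threshold for matching the SWL test on the simplices of an arbitrary perturbed graph. For matching it on whole graphs, the threshold is determined up to a constant factor.

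### 4.1 An Example Where Sums Fail

On a graph, write $\mathbf Q=\mathbf B_1\mathbf B_1^{\mathrm T}$. The constant edge signal equals $\mathbf B_1^{\mathrm T}\mathbf 1/2$. By induction on $t$, every node channel and every edge channel of (1) is, respectively, a fixed multiple of
$$\mathbf Q^\ell\mathbf 1\quad\text{or}\quad\mathbf B_1^{\mathrm T}\mathbf Q^\ell\mathbf 1,\qquad 0\le\ell\le T.\tag{3}$$

We define two triangle-free graphs on 44 nodes.

- Take cycles $a_0\dots a_9$ and $b_0\dots b_9$, and two more nodes $z_0,z_1$. Join $b_i$ to $a_i$ and to $z_{i\bmod2}$. The graph $G_1$ consists of two disjoint copies of this graph.
- Take a cycle $a_0\dots a_9$ and nodes $b_0,\dots,b_4,z_0,z_1$. Join $b_i$ to $a_i,a_{i+5},z_0,z_1$. The graph $G_2$ is the disjoint union of two copies of this graph and one copy of $K_{5,5}$ with a perfect matching removed.

Both graphs have $20$, $20$ and $4$ nodes of degrees $3$, $4$ and $5$. Both have $20$ edges for each of the degree pairs $(3,3)$, $(3,4)$, $(4,4)$ and $(4,5)$, and no other edges.

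In both graphs, the degrees of the neighbors of a node of degree $3$, $4$ or $5$ add up to $10$, $16$ or $20$, respectively. The degree vector $\mathbf d$ therefore satisfies
$$\mathbf Q\mathbf 1=2\mathbf d,\qquad \mathbf Q\mathbf d=13\mathbf d-20\cdot\mathbf 1.$$
So $\mathbf Q^\ell\mathbf 1$ is the same function of the degree in both graphs, and by (3) their outputs agree for every $T$.

However, $G_2$ has ten nodes of degree $4$ whose neighbors all have degree $4$, and $G_1$ has none. Two WL rounds distinguish them. Clique lifting changes neither graph.

### 4.2 Properties of Sum-SaNN

**Short features:** Theorem 4.1 remains true if each simplex stores only its attribute and the residues $x_\sigma^{(\ell)}\bmod q$ for $\ell\in I$, with $q$ and $I$ as in (4) below. These residues occupy $O(\log n)$ bits, and $\log_2 n$ bits are necessary to separate $n$ unattributed nodes. They are computed with $O(N\sqrt{\ln n/\ln\Delta})$ additions modulo a power of two.

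**Depth of the WL test:** For $j=1$, the color of $v$ after $\ell$ WL rounds determines $x_v^{(\ell)}$. Hence, when $\Delta\ge(1+\varepsilon)\ln n$, color refinement separates all nodes of any perturbed graph in $O(\sqrt{\ln n/\ln\Delta})$ rounds w.h.p.

**Worst-case guarantee:** Suppose that SWL colors are appended to the features only on complexes that are not *resolved*, in the sense of Appendix A. Being resolved is a property of the sum-SaNN output, and it can be checked by sorting $O(n^{K+1})$ sums. By Lemmas A.1 and A.2, this model distinguishes exactly the same pairs as the SWL test, on all complexes. In the setting of Theorem 4.1, it calls an injective aggregator with probability $o(1)$.

## 5 Conclusions

Plain summation does not match the SWL test in the worst case. After about $\ln n$ random changes per node, it matches the test and determines the complex, with optimal depth $\Theta(\sqrt{\ln n/\ln\Delta})$. These results are asymptotic, and we report no experiments. The constants are not optimized: on $G(n,1/2)$, our constant depth is much larger than the three steps that Verbitsky & Zhukovskii (2023) need to separate nodes.

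## A From Distinct Sums to Isomorphism

**Lemma A.1.** *If the SWL test does not distinguish two complexes, their sum-SaNN outputs agree for every $T$.*

*Proof.* Each channel of (1) arises from an input channel by a sequence of boundary and coboundary sums. By induction, the value at $\sigma$ after $s$ such sums is a function of the color of $\sigma$ after $s$ rounds. This function is the same in every complex. ∎

Let $R=\lfloor(T-K)/(2j)\rfloor\ge1$ and $x_\sigma=(x_\sigma^{(1)},\dots,x_\sigma^{(R)})$. Call a complex *resolved* if the sums $\sum_{v\in S}x_v$, over all sets $S$ of at most $K+1$ nodes, are pairwise distinct.

**Lemma A.2.** *The embedding of $\sigma$ determines $x_\sigma$, by the same rule in every complex. Every resolved complex $\mathcal K$ satisfies statements (i) and (ii) of Theorem 4.1.*

*Proof.* Let $\mathbf C_k=\mathbf B_1\cdots\mathbf B_k$, with $\mathbf C_0$ the identity. Its $(v,\sigma)$ entry counts the maximal chains from $\{v\}$ to $\sigma$, so it is $k!$ if $v\in\sigma$ and zero otherwise. In particular $\mathbf C_j\mathbf C_j^{\mathrm T}=(j!)^2\mathbf M$.

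The vector $\mathbf C_k^{\mathrm T}(\mathbf C_j\mathbf C_j^{\mathrm T})^\ell\mathbf 1$ is a channel of (1) at hop $2j\ell+k$, which is at most $T$ for $\ell\le R$. Its entry at $\sigma$ is $k!(j!)^{2\ell}(j+1)x_\sigma^{(\ell)}$. This proves the first claim and statement (i).

Suppose that $\mathcal K'$ has the same output as $\mathcal K$. For each $k$ there is then a bijection $\pi_k$, from the $k$-simplices of $\mathcal K'$ to those of $\mathcal K$, that preserves $x$ and the attributes. Every $k$-simplex $\sigma'$ of $\mathcal K'$ satisfies
$$\sum_{v\in\pi_k(\sigma')}x_v=x_{\sigma'}=\sum_{v'\in\sigma'}x_{\pi_0(v')}.$$
Since $\mathcal K$ is resolved, $\pi_k(\sigma')=\pi_0(\sigma')$. Hence $\pi_0$ is an isomorphism. The remaining implications in (ii) follow from Lemma A.1 and the isomorphism invariance of the SWL test. ∎

The same proof applies to any subset of the coordinates of $x$, reduced modulo $q$, provided that their sums remain distinct.

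## B Equidistribution of the Precomputed Features

### B.1 Setup

Put $d=j+1$, $\Lambda=2K+3$ and $\alpha=2^{-12}/\Lambda$. Call the $d$-subsets of $[n]$ *cells*. Throughout, $n$ is sufficiently large. The letter $c$ denotes positive constants that depend only on $K$ and $\varepsilon$ and may change from one occurrence to the next.

A $p$-smoothed family is also $p'$-smoothed for every $p'\le p$. After decreasing $p$ if necessary, we assume in this appendix that
$$(1+\varepsilon)\ln n\le\Delta\le n^\alpha.$$

A Bernoulli variable with mean $\pi\in[p,1-p]$ is the sum modulo two of independent Bernoulli variables with means $(\pi-p)/(1-2p)$ and $p$. Condition on the first summands. Then $H$ is the symmetric difference of a fixed family and $\{h:\xi_h=1\}$, where the $\xi_h$ are independent Bernoulli($p$) variables. Thus
$$\mathbf M=\mathbf M_0+\sum_h\kappa_h\xi_h\mathbf 1_h\mathbf 1_h^{\mathrm T}$$
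for a fixed matrix $\mathbf M_0$ and fixed signs $\kappa_h=\pm1$.

Let $L$ be the largest power of two not exceeding $\Delta^{1/3}$, and set
$$r=\Big\lceil\sqrt{4\Lambda\ln n/\ln\Delta}\Big\rceil,\qquad q=L^r,\qquad I=\{2r+3,2r+5,\dots,4r+1\}.\tag{4}$$
Then $|I|=r$ and
$$n^\Lambda\le q^r\le n^{O(1)},\qquad\Delta^{4r+1}\le n^{1/4}.\tag{5}$$
The first inequality uses $L\ge\Delta^{1/4}$. The last follows from $(4r+1)\ln\Delta\le(8\sqrt{\Lambda\alpha}+5\alpha)\ln n$.

Write $\|\theta\|$ for the distance from $\theta$ to the nearest integer, and let $\chi(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. For a real polynomial $P$ in the $\xi_h$, define
$$\operatorname{bias}(P)=|\mathbb E\,\chi(P(\xi))|.$$
Polynomials are formal, so we never reduce $\xi_h^2$ to $\xi_h$. To *freeze* variables is to substitute values in $\{0,1\}$ for them. By conditioning, the bias is at most the largest bias obtainable by freezing any given set of variables.

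Let $S$ be a set of cells, called a *block*, and let $a,a'\in\{0,1\}^S$. Define
$$\partial P=P|_{\xi_S=a}-P|_{\xi_S=a'},\qquad \mathbf E=\sum_{h\in S}\kappa_h(a_h-a'_h)\mathbf 1_h\mathbf 1_h^{\mathrm T}.$$
A cell $h\in S$ is *changed* if $a_h\ne a'_h$. If $a$ and $a'$ are independent copies of $\xi_S$, the Cauchy-Schwarz inequality gives
$$\operatorname{bias}(P)^2\le\mathbb E_{\xi_{S^c}}\big|\mathbb E_{\xi_S}\chi(P)\big|^2=\mathbb E_{a,a'}\mathbb E_{\xi_{S^c}}\chi(\partial P)\le\mathbb E_{a,a'}\operatorname{bias}(\partial P).\tag{6}$$
This holds for any distribution of $\xi_S$ that is independent of the other variables. When (6) is applied again to $\partial P$, the new block may depend on $a$ and $a'$.

### B.2 The Effect of Differencing

Let $U,F\subseteq[n]$ be disjoint. A cell is *free for $(U,F)$* if it lies in $U\cup F$ and has at most one node in $U$. Let $S(U,F)$ be the set of free cells with exactly one node in $U$, and put
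$$\mathbf Z_{U,F}=\sum_{h\text{ free}}\kappa_h\xi_h\mathbf 1_h\mathbf 1_h^{\mathrm T}.$$

For $m\ge1$, a polynomial in the free variables has *type $(U,F,m,\theta)$* if its degree is at most $m$ and its homogeneous part of degree $m$ is
$$\frac\theta d\,\mathbf y^{\mathrm T}\mathbf Z_{U,F}^{\,m}\mathbf 1,$$
where $\mathbf y$ is $\pm1$ on $U$ and zero elsewhere. Nothing is assumed about the terms of lower degree. We can shrink $U$, keeping $F$, $m$ and $\theta$, by freezing the variables that cease to be free.

**Lemma B.1.** *Let $P$ have type $(U,F,m,\theta)$. Consider either of the following operations.*

*(a) For $m\ge2$, take a difference on the block $S(U,F)$. Let $U'\subseteq F$ be any set of nodes that each lie in exactly one changed cell.*

*(b) For $m\ge3$, partition $F$ into $F_1$ and $F_2$. Take a difference on $S(U,F_1)$, with matrix $\mathbf E_1$. For an integer $\gamma\ge1$, let $U_0=\{v\in U:(\mathbf E_1)_{vv}=\gamma\}$. Take a second difference on $S(U_0,F_2)$, with matrix $\mathbf E_2$. Let $U'\subseteq F_2$ be any set of nodes that each lie in exactly one changed cell.*

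*In both cases, let $F'$ consist of the nodes of $F$ that lie in no changed cell. Freeze arbitrarily all remaining variables that are not free for $(U',F')$. The resulting polynomial has type $(U',F',m-1,\theta)$ in case (a), and type $(U',F',m-2,\gamma\theta)$ in case (b).*

*Proof.* Let $s\in\{1,2\}$ be the number of blocks, and let $\mathbf Z=\mathbf Z_{U',F'}$. The cells that are free for $(U',F')$ lie inside $F$. They were therefore free before, and they belong to no block.

A monomial of $P$ survives the differences only if it contains a variable from every block. The result thus has degree at most $m-s$. Its part of degree $m-s$ comes from the monomials of degree $m$ that have exactly one factor from each block and all other factors free for $(U',F')$. That part equals
$$\frac\theta d\sum_{\mathbf W}\mathbf y^{\mathrm T}\mathbf W\mathbf 1,$$
where $\mathbf W$ ranges over the ordered products of the $s$ difference matrices and $m-s$ copies of $\mathbf Z$. Since $U$ is disjoint from $U'\cup F'$, we have $\mathbf y^{\mathrm T}\mathbf Z=0$.

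In case (a), only $\mathbf W=\mathbf E\mathbf Z^{m-1}$ remains. Each changed cell $h$ has $\mathbf y^{\mathrm T}\mathbf 1_h=\pm1$. Hence $\mathbf y^{\mathrm T}\mathbf E$ is $\pm1$ on $U'$ and zero on $F'$. Its other entries are annihilated by $\mathbf Z$, which proves (a).

In case (b), the changed cells of the first block avoid $U'\cup F'$, so $\mathbf E_1\mathbf Z=\mathbf Z\mathbf E_1=0$. Because $m\ge3$, a product that starts with $\mathbf E_2$ has $\mathbf E_1$ next to a copy of $\mathbf Z$, and it vanishes. Only $\mathbf W=\mathbf E_1\mathbf E_2\mathbf Z^{m-2}$ remains.

The matrix $\mathbf E_1$ is diagonal on $U\times U$, and its columns indexed by $F_2$ are zero. So a cell $h$ of the second block, with $h\cap U_0=\{v\}$, satisfies $\mathbf y^{\mathrm T}\mathbf E_1\mathbf 1_h=\gamma y_v$. Hence $\mathbf y^{\mathrm T}\mathbf E_1\mathbf E_2$ is $\pm\gamma$ on $U'$ and zero on $F'$, which proves (b). ∎

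### B.3 Random Differences

**Lemma B.2.** *Let $U\ne\emptyset$ and $F$ be disjoint, with $|F|\ge n/3$, and let $S=S(U,F)$.*

*(a) Let $h_1,\dots,h_s\in S$ be random, with $s\le n^{1/3}$. Suppose that each, given the earlier ones, is uniform on a subset of $S$ that omits at most $s$ cells. Except with probability $n^{-s/(8d)}$, at least $s/2$ nodes of $F$ lie in $h_i$ for exactly one index $i$.*

*(b) Suppose that $|U|\Delta\le n^{1/4}$, and take a difference on $S$ with independent Bernoulli($p$) assignments. Except with probability $\exp(-c|U|\Delta)$, at most $n^{1/3}$ cells are changed, and at least $c|U|\Delta$ nodes of $F$ lie in exactly one changed cell.*

*(c) For the difference in (b), the entries $\mathbf E_{vv}$ with $v\in U$ are independent. Each equals any given integer $\gamma\in[1,L]$ with probability at least $c/\sqrt\Delta$.*

*Proof.* (a) Call $h_i$ bad if it meets an earlier cell inside $F$. We have $|S|\ge n/3\ge2s$, and a given node of $F$ lies in at most a $3d/n$ fraction of $S$. So $h_i$ is bad with conditional probability at most $6d^2s/n\le n^{-1/2}$. The probability of at least $s/(2d)$ bad cells is therefore at most $2^sn^{-s/(4d)}\le n^{-s/(8d)}$.

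The cells that are not bad are pairwise disjoint inside $F$, and each bad cell meets at most $d-1$ of them there. With fewer than $s/(2d)$ bad cells, at least $s/2$ cells are disjoint inside $F$ from all the others. Each of them supplies a node as required.

(b) The number $s$ of changed cells is binomial, with mean
$$\mu=2p(1-p)|U|\binom{|F|}{d-1}\in\big[c|U|\Delta,\ 2|U|\Delta\big].$$
By the Chernoff bound, $\mu/2\le s\le2\mu\le n^{1/3}$ except with probability $2e^{-\mu/8}$. Given $s$, the changed cells form a uniform $s$-subset of $S$. List them in random order and apply (a).

(c) Different nodes of $U$ use disjoint sets of cells, which gives independence. Each $a_h-a'_h$ is symmetric, so the signs $\kappa_h$ do not affect the distribution of $\mathbf E_{vv}$. It is the distribution of the difference of two independent, identically distributed binomial variables, and its variance is $\rho^2\in[c\Delta,2\Delta]$.

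This distribution is symmetric and log-concave, so its point probabilities are nonincreasing on the nonnegative integers. By the Berry-Esseen theorem, $\Pr[\rho\le\mathbf E_{vv}\le2\rho]\ge1/10$. Some integer in this interval therefore has probability at least $1/(10(\rho+1))$. The same lower bound holds for $\gamma$, because $\gamma\le\Delta^{1/3}\le\rho$. ∎

### B.4 Bounding the Bias

Put $\omega=\Delta^{1/20}$ and $u_i=\lceil\Delta^{3/2}\omega^{2i}\rceil$. Note that $\omega\to\infty$.

**Lemma B.3.** *Let $\ell\in I$, and let $i$ be even with $2\le i\le\ell-1$. Suppose that $P$ has type $(U,F,\ell-i,\theta)$, where*
$$|U|\ge u_i,\qquad|F|\ge n-i\sqrt n,\qquad\|\theta\|\ge\min\{L^{i/2-1}/q,\ 1/4\}.$$
*Then $\operatorname{bias}(P)\le\exp(-\omega^i\Delta)$.*

*Proof.* By freezing, assume that $|U|=u_i$. Since $i\le4r$, the bounds (5) give $u_i\Delta\le n^{1/4}$ and $|F|\ge0.9n$. We use downward induction on $i$. None of the constants below depends on $i$.

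*Base case.* Let $i=\ell-1$. Then $i/2-1\ge r$, so $\|\theta\|\ge1/4$. Up to an additive constant, $P=\sum_{h\in S(U,F)}\pm\theta\xi_h$. Each term satisfies
$$|\mathbb E\chi(\pm\theta\xi_h)|^2=1-2p(1-p)(1-\cos2\pi\theta)\le1-p.$$
By independence, $\operatorname{bias}(P)\le\exp(-cu_i\Delta)\le\exp(-\omega^i\Delta)$.

*Inductive step.* Let $i\le\ell-3$, and choose
$$\gamma=\min\Big\{L,\ \Big\lfloor\frac1{2\|\theta\|}\Big\rfloor\Big\}\ge1.$$
Then
$$\|\gamma\theta\|=\gamma\|\theta\|\ge\min\{L\|\theta\|,1/4\}\ge\min\{L^{i/2}/q,1/4\}.$$
Split $F$ into two parts of size at least $n/3$, and perform operation (b) of Lemma B.1 with random assignments.

Apply Lemma B.2(b), Lemma B.2(c) and the Chernoff bound to the first block. Except with probability $\exp(-c\Delta\omega^{2i})$, it has at most $n^{1/3}$ changed cells and
$$|U_0|\ge cu_i/\sqrt\Delta\ge c\Delta\omega^{2i}.$$
Given such an outcome, apply Lemma B.2(b) to the second block. Except with probability $\exp(-c\Delta^2\omega^{2i})$, it has at most $n^{1/3}$ changed cells, and we can choose $U'$ with
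$$|U'|\ge c\Delta^2\omega^{2i}\ge u_{i+2}.$$

In this case $|F'|\ge|F|-2dn^{1/3}\ge n-(i+2)\sqrt n$. By Lemma B.1, every freezing of the twice-differenced polynomial satisfies the hypotheses for $i+2$. Two applications of (6), with Jensen's inequality between them, give
$$\operatorname{bias}(P)^4\le2\exp(-c\Delta\omega^{2i})+\exp(-\omega^{i+2}\Delta)\le\exp(-4\omega^i\Delta).$$
The last inequality uses $2i\ge i+2$ and $\omega\to\infty$. ∎

**Lemma B.4.** *Fix $\beta=\beta(\varepsilon)>0$. Let $\mathbf w\in\{0,\pm1\}^n$ have support $W$, with $1\le|W|\le2K+2$, and let $v\in W$. Condition on exactly $b$ cells $h\in S(\{v\},[n]\setminus W)$ having $\xi_h=1$, where $\beta\Delta\le b\le10\Delta$. Then*
$$\Pr\big[\mathbf w^{\mathrm T}\mathbf x^{(\ell)}\equiv0\pmod q\ \text{ for all }\ell\in I\big]\le2n^{-\Lambda}.$$

*Proof.* Take a nonzero vector $(\lambda_s)_{s\in I}$ with entries in $\{0,\dots,q-1\}$, and put
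$$P=\frac1q\sum_{s\in I}\lambda_s\mathbf w^{\mathrm T}\mathbf x^{(s)}.$$
Let $\ell$ be the largest index with $\lambda_\ell\ne0$, and let $\theta=\lambda_\ell/q$. Then $\|\theta\|\ge1/q$.

Put $F_0=[n]\setminus W$, and freeze the variables that are not free for $(\{v\},F_0)$. The matrix $\mathbf M$ becomes a constant matrix plus $\mathbf Z_{\{v\},F_0}$. Hence $P$ has type $(\{v\},F_0,\ell,\theta)$.

Apply (6) to the block $S(\{v\},F_0)$ under its conditional distribution. The two assignments are independent uniform $b$-subsets. List each in random order, one after the other, and apply Lemma B.2(a) to these $2b$ cells. Except with probability $n^{-b/(4d)}$, at least $b$ nodes of $F_0$ lie in exactly one listed cell, and hence in exactly one changed cell. After freezing, Lemma B.1(a) gives a polynomial of type $(U_1,F_1,\ell-1,\theta)$, with $|U_1|=b$ and $|F_1|\ge n-\sqrt n$.

The remaining variables are independent Bernoulli($p$) variables. Take another difference, on $S(U_1,F_1)$, and use Lemmas B.2(b) and B.1(a). Except with probability $\exp(-c\Delta^2)$, we obtain type $(U_2,F_2,\ell-2,\theta)$, with $|U_2|\ge c\Delta^2\ge u_2$ and $|F_2|\ge n-2\sqrt n$.

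Lemma B.3 now applies with $i=2$. Therefore
$$\operatorname{bias}(P)^4\le n^{-b/(4d)}+\exp(-c\Delta^2)+\exp(-\omega^2\Delta)\le n^{-4\Lambda},$$
since $\Delta\ge\ln n$. This holds for every choice of the initially frozen values.

By Fourier inversion on $(\mathbb Z/q\mathbb Z)^I$, the probability in the statement is at most $q^{-r}+n^{-\Lambda}$. The claim follows from (5). ∎

## C Proof of Theorem 4.1

Use the setup of Appendix B.1, and call a cell $h$ *toggled* if $\xi_h=1$. The number of toggled cells at a node is binomial with mean $\Delta$.

By the Chernoff bound, this number is below $2\beta\Delta$ with probability at most
$$\exp\big(-\Delta(1-2\beta+2\beta\ln(2\beta))\big),$$
which is at most $n^{-1-\varepsilon/2}$ when $\beta=\beta(\varepsilon)$ is small enough. It exceeds $10\Delta$ with probability at most $(e/10)^{10\Delta}\le n^{-2}$. A given pair of nodes lies in three or more toggled cells with probability at most $(d\Delta/(n-1))^3=o(n^{-2})$.

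Hence the following event $\mathcal E$ holds w.h.p.: every node lies in between $2\beta\Delta$ and $10\Delta$ toggled cells, and every pair lies in at most two.

Fix $\mathbf w$ and $v$ as in Lemma B.4. On $\mathcal E$, the number $b$ in that lemma satisfies
$$\beta\Delta\le2\beta\Delta-2(2K+1)\le b\le10\Delta.$$
Condition only on $b$, and sum over its values in this range. It follows that $\mathcal E$ and the congruences of Lemma B.4 hold together with probability at most $2n^{-\Lambda}$.

There are $O(n^{2K+2})$ vectors $\mathbf w$, and $\Lambda=2K+3$. So w.h.p. none of them satisfies all the congruences. Taking $\mathbf w=\mathbf 1_S-\mathbf 1_{S'}$, we conclude that distinct sets $S,S'$ of at most $K+1$ nodes have distinct sums of the vectors $(x_v^{(\ell)}\bmod q)_{\ell\in I}$.

This event depends only on $H$. When it holds, every complex on $[n]$ with $j$-simplices $H$ is resolved, provided that $T\ge2j(4r+1)+K$. Lemma A.2 then gives (i) and (ii).

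Finally, Appendix B.1 replaced the original $\Delta\le n^j$ by $\min\{\Delta,n^\alpha\}$. This changes $\ln\Delta$ by a factor of at most $j/\alpha$. Also $\ln n/\ln\Delta\ge1/j$. Hence $2j(4r+1)+K\le C\sqrt{\ln n/\ln\Delta}$ for the original $\Delta$, with $C$ depending only on $K$. ∎

## D Proof of Theorem 4.2

Call a node *untouched* if no pair containing it is toggled.

**(a)** Take disjoint sets $A_1,\dots,A_4,W_1,\dots,W_4$, each of size $s=\lfloor n/8\rfloor$. In $G_0$, make each of $A_1$, $A_2$ and $W_1\cup\dots\cup W_4$ a clique. Join $W_1,W_2,W_3,W_4$ completely to
$$A_1\cup A_2,\qquad A_3\cup A_4,\qquad A_1\cup A_3,\qquad A_2\cup A_4,$$
respectively. There are no other edges.

The expected number of untouched nodes in $W_i$ is $s(1-p)^{n-1}\ge n^{\varepsilon-o(1)}$. Two nodes are both untouched with probability $1+o(1)$ times the product of the individual probabilities. By Chebyshev's inequality, w.h.p. each $W_i$ contains an untouched node $w_i$.

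Put $\mathbf w=\mathbf 1_{\{w_1,w_2\}}-\mathbf 1_{\{w_3,w_4\}}$. In $G$, the four nodes $w_i$ form a clique and each has degree $6s-1$. Every other node has equally many neighbors in $\{w_1,w_2\}$ and in $\{w_3,w_4\}$. Thus $\mathbf Q\mathbf w=(6s-2)\mathbf w$. Since $\mathbf w^{\mathrm T}\mathbf 1=0$, we get $\mathbf w^{\mathrm T}\mathbf Q^\ell\mathbf 1=0$ for every $\ell$. By (3), the edges $w_1w_2$ and $w_3w_4$ have equal embeddings.

W.h.p. the perturbation changes every degree by $O(\ln n)$. The nodes whose degree is within $s/4$ of $3s$ are then exactly those of $A_1\cup A_2$. The nodes $w_1,w_2,w_3,w_4$ have $2s,0,s,s$ such neighbors, respectively. So the SWL test separates the two edges.

**(b)** Let $G_0$ consist of $\lfloor n/44\rfloor$ disjoint copies of the graph $G_1$ from Section 4.1, together with isolated nodes. A given copy is entirely untouched with probability at least $(1-p)^{44(n-1)}\ge n^{-0.88-o(1)}$. For two copies, these events share only $44^2$ pairs. Chebyshev's inequality again shows that w.h.p. some copy is untouched.

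That copy is a union of components of $G$. Replace it by $G_2$. The sum-SaNN output is unchanged for every $T$. The number of degree-$4$ nodes whose neighbors all have degree $4$ increases by ten, which the WL test detects.

**(c)** The assumptions give $\Delta\le n^{1/100}$, and so $p\le n^{-1/2}$. Call a graph on $[n]$ *typical* if it has maximum degree at most $10\Delta$ and at least $n\Delta/4$ edges. By the Chernoff bound, $G$ is typical w.h.p.

In a typical graph, the entries of the vectors in (3) are integers between $0$ and $2(20\Delta)^\ell$, and they are constant for $\ell=0$. The number of possible embeddings in each of the two orders is therefore at most
$$\prod_{\ell=1}^T(41\Delta)^\ell\le\Delta^{2T^2}\le n^{1/50}.$$
Each embedding occurs fewer than $n^2$ times. Hence typical graphs have at most $n^{4n^{1/50}}\le e^n$ different outputs.

An output that determines its graph up to isomorphism comes from at most $n!$ graphs on $[n]$. Each typical graph has probability at most $p^{n\Delta/4}\le n^{-n\Delta/8}$. So the probability that $G$ is typical and is determined by its output is at most
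$$e^n\,n!\,n^{-n\Delta/8}=o(1).$$
Thus w.h.p. some graph that is not isomorphic to $G$ has the same $T$-hop output. By Theorem 4.1, applied with a larger depth, w.h.p. the SWL test distinguishes $G$ from every such graph. ∎
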